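\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\K}{\mathcal{K}}

\title{Top-$K$ Ranking from Pairwise Comparisons:\\ Optimal Sample Complexity for Every Score Vector}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study ranking under the Bradley-Terry-Luce model when each pair of items is selected with probability $p$ and then compared $L$ times. Known optimality results for sparse sampling assume that the scores have a bounded ratio or are evenly spaced. We remove all assumptions on the scores. Our benchmark is an oracle that knows the list of scores and only has to match them to the items. We give a polynomial-time algorithm that, for every score vector, every $L$ and every $p\le 1/2$, orders each pair of items with an error exponent within a universal constant factor of the oracle's. The factor can be made arbitrarily close to one when no single opponent reveals much about the order. As consequences, we determine the high-probability sample complexity of top-$K$ ranking for every score vector up to a universal constant, and we find the exact threshold for recovery when the $K$th item meets much more than $\log n$ opponents of comparable strength. This answers a question of Chen, Fan, Ma and Wang. We also show that Rank Centrality misses this limit by an arbitrarily large factor.
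\end{abstract}

\noindent{\bf Keywords:} Bradley-Terry-Luce models, Dynamic range, Instance optimality, Sample complexity, Top-$K$ ranking.

\section{Introduction}

How many noisy comparisons are needed to find the best $K$ of $n$ items? Under the Bradley-Terry-Luce (BTL) model \citep{BT52,Luce59} with randomly chosen pairs, the standard answer is $n\log n/\Delta^2$, where $\Delta$ is the gap between the $K$th and $(K+1)$th scores. \citet{CS15} established this rate. \citet{JKSO16} showed that Rank Centrality \citep{NOS17} attains it on dense graphs, and \citet{CFMW19} extended this to sparse graphs and to regularized maximum likelihood estimation (MLE). \citet{CGZ22a} found the leading constant.

All of these optimality results require the dynamic range $\kappa$, the ratio of the largest score to the smallest, to be bounded. The weakest item must then beat the strongest with constant probability. This excludes power-law scores, and any population that contains both novices and experts.

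An unbounded range changes the problem. Most comparisons have a predictable outcome, so a win count mainly records which opponents an item happened to meet. The useful information may come from a thin band of similar items, or from rare upsets against a large group of distant ones, or from many such groups at once. These opponents are not known in advance, and the MLE need not exist. \citet{CFMW19} proposed a generalized separation measure for this setting and proved a lower bound in terms of it. They left open the problem of finding tight upper bounds, and asked whether a spectral method alone can attain them.

{\bf Main contributions.} We solve this problem for each score vector separately.

First, we identify an explicit quantity $D_{ij}$ that governs how hard it is to order items $i$ and $j$. A polynomial-time algorithm with no knowledge of the scores errs with probability at most $Ce^{-cD_{ij}}$ (Theorem~\ref{thm:upper}). An oracle that knows all the scores up to labeling can improve only the constants (Theorem~\ref{thm:lower}). When the gap between the two items is small, both exponents are essentially $D_{ij}$, so ignorance of the scores costs nothing to first order. The comparison graph is not even required to be connected.

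Second, we deduce a formula for the sample complexity of top-$K$ ranking at every score vector, and an exact threshold under a local degree condition (Theorem~\ref{thm:topk}). The same algorithm is optimal up to constants for the full ranking (Corollary~\ref{cor:full}).

Third, we exhibit scores for which $O(n\log n)$ comparisons suffice while Rank Centrality needs order $\kappa n$ (Proposition~\ref{prop:rc}).

{\bf Related work.} The closest works are \citet{CFMW19} and \citet{CGZ22b}. The upper bounds of the former lose powers of $\kappa$. The latter obtains the minimax rate of full ranking with an unbounded range, assuming that consecutive log-scores are equally spaced up to a constant factor and that every item meets much more than $\log n$ comparable opponents. We take from it the idea of dividing the items into leagues and running the MLE inside each one. Our groups differ in being built around the pair to be ordered, at all scales at once. This is what allows arbitrary scores.

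\citet{BR22} and \citet{Chen23} replace $\kappa$ by the largest score ratio across an edge, which helps when the design pairs similar items. Recent entrywise guarantees for semi-random and general graphs \citep{YCOM24,YM26} carry powers of $\kappa$ in both their hypotheses and their bounds. For a complete round robin, counting wins is optimal \citep{BH63}, and counting is minimax optimal over much larger model classes \citep{SW18}. Instance-wise guarantees up to logarithmic factors are known when comparisons are chosen adaptively \citep{CLM18}. If only stochastic transitivity is assumed, a loss of order $\sqrt n$ against an oracle is unavoidable, up to logarithms \citep{CGMS17}.

Our proof also uses multistage win counting \citep{MWR18}, clipped residuals \citep{Huber64}, Hellinger consistency of the MLE \citep{vdG93}, and a choice of confidence level in the manner of \citet{Lepskii90}.

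{\bf Notation.} We write $[n]=\{1,\dots,n\}$ and $\sigma(u)=1/(1+e^{-u})$. For $u\in[-\infty,\infty]$, $B_u$ is the binomial law with $L$ trials and success probability $\sigma(u)$. Total variation distance is $\TV$. The letters $c,C$ denote positive absolute constants that may change from line to line, and subscripts $\epsilon,\eta$ indicate dependence on these parameters only. We write $a\asymp b$ if $cb\le a\le Cb$.

\section{Problem Formulation}

{\bf Comparison model and assumptions.}
\begin{itemize}
\item \emph{Preference scores.} The items have scores $w_1\ge\dots\ge w_n>0$, which are otherwise arbitrary. We put $\theta_i=\log w_i$ and $\Delta_{ij}=|\theta_i-\theta_j|$.
\item \emph{Comparison graph.} Each pair is selected independently with a known probability $p\in(0,1]$. We write $A_{ik}=A_{ki}=1$ if $\{i,k\}$ is selected, and $A_{ik}=0$ otherwise.
\item \emph{Pairwise comparisons.} Item $i$ wins $Y_{ik}\sim B_{\theta_i-\theta_k}$ of its $L$ comparisons with $k$, and $Y_{ki}=L-Y_{ik}$. These counts are independent across pairs and of the graph, and they are observed only for selected pairs.
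\end{itemize}

{\bf Performance metric and goal.} A possibly randomized scheme is \emph{invariant} if relabeling the items in its input relabels its output in the same way. A preliminary random relabeling makes any scheme invariant. An invariant scheme may be designed for one particular list of scores, so a lower bound for invariant schemes applies to an oracle that knows this list.

For top-$K$ ranking we assume $w_K>w_{K+1}$, and $P_e$ is the probability that the output differs from $[K]$. Given $w,K,L$ and $\delta$, the \emph{sample complexity} $S_\delta(w)$ is the infimum of $\binom n2pL$ over those $p$ for which some invariant scheme has $P_e\le\delta$. Our goal is to determine $S_\delta(w)$ and to attain it without knowing $w$.

\section{Main Results}

The squared Hellinger distance $h(u,v)=1-\sum_y\sqrt{B_u(y)B_v(y)}$ measures how much one opponent can reveal. Define
\begin{equation}\label{eq:D}
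D_{ij}=2p\sum_{k=1}^n h(\theta_i-\theta_k,\theta_j-\theta_k)
=2p\sum_{k=1}^n\left[1-\left(\frac{\sqrt{w_iw_j}+w_k}{\sqrt{(w_i+w_k)(w_j+w_k)}}\right)^{L}\right].
\end{equation}

\begin{theorem}\label{thm:upper}
For every $\epsilon\in(0,1)$ there is a polynomial-time algorithm that declares a winner in each pair and has the following property. For all $n,p,L,w$ and all $i,j$ with $w_i>w_j$,
\begin{equation}\label{eq:up1}
\PP\{j\text{ is declared better than }i\}\le C_\epsilon\exp(-c_\epsilon D_{ij}).
\end{equation}
If moreover $L\Delta_{ij}^2\le c_\epsilon$, then
\begin{equation}\label{eq:up2}
\PP\{j\text{ is declared better than }i\}\le C_\epsilon\exp(-(1-\epsilon)D_{ij}).
\end{equation}
\end{theorem}

The proof is in Section~\ref{sec:upper}. The following converse is proved in Section~\ref{sec:lower}.

\begin{theorem}\label{thm:lower}
Let $w_i>w_j$, and suppose that $p\le1/2$ or $L\Delta_{ij}^2\le1$. Every invariant scheme misorders $i$ and $j$ with probability at least
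\[
\frac1{20}\exp\Big(-\big(1+p\min\{1,L\Delta_{ij}^2\}\big)D_{ij}-2\sqrt{D_{ij}}\Big).
\]
For $(i,j)=(K,K+1)$, this is also a lower bound on $P_e$ for every invariant top-$K$ scheme.
\end{theorem}

To obtain a ranking, we sort the items by the number of pairs in which they are declared the winner. The first $K$ items form our top-$K$ estimate, so a single ranking serves all $K$. Put
\begin{equation}\label{eq:H}
\tilde\Delta=1-\frac{w_{K+1}}{w_K},\qquad
H_K=\sum_{k\le K}\min\Big\{1,L\tilde\Delta^2\frac{w_K}{w_k}\Big\}+\sum_{k>K}\min\Big\{1,L\tilde\Delta^2\frac{w_k}{w_{K+1}}\Big\}.
\end{equation}
Let $V(t)=\sum_k\sigma'(t-\theta_k)$, which is the effective number of items comparable to one with log-score $t$. Finally, let
\[
\Phi(\lambda)=\min_{\theta_{K+1}\le t\le\theta_K}\ \sum_{k=1}^n e^{-\lambda(\theta_k-t)^2}.
\]

\begin{theorem}\label{thm:topk}
(a) Let $\delta\le\min\{1/n,10^{-3}\}$. If $pH_K\ge C\log(1/\delta)$, the algorithm with $\epsilon=1/2$ has $P_e\le\delta$. If $pH_K\le c\log(1/\delta)$, and $p\le1/2$ or $L\Delta_{K,K+1}^2\le1$, then every invariant scheme has $P_e>\delta$.

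(b) Let $n\to\infty$ with $pV(\theta_K)/\log n\to\infty$, and put $\lambda=pLV(\theta_K)/2$. Fix $\zeta\in(0,1)$. If $\Phi((1-\zeta)\lambda)\to0$, the algorithm with a small enough fixed $\epsilon$ has $P_e\to0$. If some invariant scheme has $P_e\to0$, then $\Phi((1+\zeta)\lambda)\to0$.
\end{theorem}

The proof is in Section~\ref{sec:topk}. Part (a) says that for every score vector
\begin{equation}\label{eq:S}
S_\delta(w)\asymp\frac{n^2L\log(1/\delta)}{H_K},
\end{equation}
provided that $H_K\ge2C\log(1/\delta)$, so that the required $p$ is available. If $L\Delta_{K,K+1}^2\le1$, then \eqref{eq:S} becomes
\[
S_\delta(w)\asymp\frac{n\log(1/\delta)}{(\Delta_K^*)^2},\qquad
\Delta_K^*=\frac{w_K-w_{K+1}}{w_{K+1}}\Big(\frac1n\sum_k\frac{w_{K+1}w_k}{(w_K+w_k)^2}\Big)^{1/2}.
\]
Here $\Delta_K^*$ is the measure proposed by \citet{CFMW19}, so their measure is the correct one in this regime. For larger gaps the contribution of each opponent must be capped, as in \eqref{eq:H}.

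In part (b), replacing each item by the boundary item on its side gives the threshold
\[
pLV(\theta_K)\Delta_{K,K+1}^2=2\big(\sqrt{\log K}+\sqrt{\log(n-K)}\big)^2.
\]
This is the form found by \citet{CGZ22a} for the worst case over a bounded range. The function $\Phi$ gives the threshold of each individual instance.

\begin{corollary}\label{cor:full}
Let the scores be distinct and $p\le1/C$. The expected number of inversions in our ranking at sampling rate $Cp$, with $\epsilon=1/2$, is at most $C$ times that of any invariant scheme at rate $p$.
\end{corollary}

\begin{proof}
Let $d_a$ be the number of wrong declarations involving item $a$. If $a$ and $b$ are inverted, then $|a-b|\le d_a+d_b$. Charging the inversion to the item with the larger count gives at most $4\sum_ad_a$ inversions, which is eight times the number of wrong declarations. Now sum Theorems~\ref{thm:upper} and~\ref{thm:lower} over pairs, and use that $D_{ij}$ is linear in $p$.
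\end{proof}

\begin{remark}
Some restriction is necessary in \eqref{eq:up2}. Let $\theta_i=\pm1$ and let all other log-scores be zero. If $i$ is isolated, the data do not depend on the sign. Hence every scheme errs with probability at least $\frac12(1-p)^{n-1}$ for one of the two signs, while $D_{ij}\to2pn$ as $L\to\infty$. For small $p$, no single scheme attains much more than half of the exponent $D_{ij}$ on both instances.
\end{remark}

\section{An Example Where Spectral Ranking Fails}

Rank Centrality sorts the items by a probability vector $\pi$ satisfying
\begin{equation}\label{eq:rc}
\pi_a\sum_kA_{ak}Y_{ka}=\sum_kA_{ak}Y_{ak}\pi_k\qquad\text{for all }a.
\end{equation}
Let $n$ be even, $K=n/2+1$ and $\kappa\ge2$. Set $w_k=\kappa$ for $k<K$, $w_K=2$, and $w_k=1$ for $k>K$. Then $H_K\asymp n$. By Theorem~\ref{thm:topk}, $O(n\log n)$ comparisons with $L=1$ give $P_e\le1/n$, whatever $\kappa$ is.

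\begin{proposition}\label{prop:rc}
For these scores, $\PP\{\pi_K>\max_{k>K}\pi_k\}\le pLn/\kappa+2e^{-cpn}$.
\end{proposition}

\begin{proof}
Outside an event of probability $pLn/\kappa$, item $K$ never beats a better item. By Chernoff bounds, outside an event of probability $2e^{-cpn}$, it meets more than $0.4pn$ better items and has fewer than $0.4pLn$ wins against worse ones. It then has fewer wins than losses, and \eqref{eq:rc} gives $\pi_K\le\max_{k>K}\pi_k$.
\end{proof}

\section{Conclusion and Future Work}

Under random sampling, one algorithm attains the oracle sample complexity of BTL ranking, up to constants, for every score vector. The algorithm is designed for the proof: its constants are large and its running time is not optimized. It would be valuable to know whether a suitably defined global MLE has the same guarantee. Also, when $\delta$ is a constant and $pV(\theta_K)$ is at most of order $\log n$, our upper and lower bounds for top-$K$ ranking differ by a factor of up to $\log n$. We leave this regime open.

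\section{Proof of Theorem~\ref{thm:upper}}\label{sec:upper}

We fix a small constant $\eta$, depending on $\epsilon$. We put $\gamma=\eta^4$ and then fix a large constant $C_*$, depending on $\eta$. The labels (A1)--(A5) refer to the elementary facts in Appendix A.

\subsection{Algorithm Description}

If $\theta_i-\theta_k$ were known for all $k$, we would compare $i$ and $j$ by summing their residuals $Y-L\sigma(\theta_i-\theta_k)$ over the opponents they met. The algorithm approximates these residuals. It divides the opponents into layers that close in on $i$, and it fits each layer separately. A small random set of items, called \emph{referees}, is used up in the process. No pair is read twice within one test.

\medskip\noindent{\bf Algorithm 1: Profile$(i,U)$,} for a set $U$ of items with $i\notin U$.
\begin{enumerate}
\item Find $z\in\mathbb R^U$ whose log-likelihood, for the comparisons inside $U$, is within $1$ of the supremum.
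\item Make each item of $U$ a referee independently with probability $\eta$. With $G(v,y)=B_v\{y':y'<y\}-B_v\{y':y'>y\}$, let
\[
\hat u=\sup\Big\{u:\sum_{\text{referees }k\in U}A_{ik}G(u-z_k,Y_{ik})>0\Big\}\in[-\infty,\infty].
\]
\item Return $v_k=\hat u-z_k$ as the estimate of $\theta_i-\theta_k$.
\end{enumerate}
Step 1 is a convex program. The sum in Step 2 is nonincreasing in $u$, so $\hat u$ is found by bisection.

\medskip\noindent{\bf Algorithm 2: Test$(i,j,x)$,} for a level $x\ge1$.
\begin{enumerate}
\item \emph{Layers.} Put $m_*=C_*x/p$ and $W_1=[n]\setminus\{i,j\}$. For $s=1,2,\dots$, as long as $m_s:=|W_s|>m_*$, perform round $s$ as follows.

Make each item of $W_s$ a referee independently with probability $f_s=\eta\sqrt{m_*/m_s}$, and call this set $R_s$. For $a\in(W_s\setminus R_s)\cup\{i\}$ compute
\[
Z_a=\frac1{f_spL}\sum_{l\in R_s}A_{al}Y_{al}.
\]
Split $W_s\setminus R_s$ into an \emph{upper layer} $\{Z_k>Z_i+m_s/10\}$, a \emph{lower layer} $\{Z_k<Z_i-m_s/10\}$, and the remainder $W_{s+1}$. If $|W_{s+1}|>3m_s/4$, call $W_{s+1}$ the \emph{middle layer} of round $s$ and stop.

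\item \emph{Scoring functions.} For each round $s$ and each of its layers $U$ with $|U|\ge\eta m_s$, run Profile$(i,U)$ and put $\hat c_k=L\sigma'(v_k)$. Call a non-referee $k\in U$ \emph{near} if $\hat c_k\ge\eta$, and \emph{far} otherwise. Let $b_U^2$ be the $\lceil\eta m_s\rceil$th largest $\hat c_k$ among the near items of $U$, or zero if there are not that many. For a near item put
\[
\omega_k=\min\{\sqrt{\hat c_k},b_U\},\qquad \psi_k=\omega_kg_k,\qquad
g_k(y)=\frac{y-L\sigma(v_k)}{\sqrt{\hat c_k}}\text{ clipped to }[-1/\eta,1/\eta].
\]
For a far item put $\psi_k(y)=\I[y>0]$ in an upper layer and $\psi_k(y)=-\I[y<L]$ in a lower layer. For every other $k\in[n]$ put $\psi_k=0$. Let $b=\max\{1,\max_Ub_U/\eta\}$.

\item \emph{Decision.} Let $\xi_{ak}=A_{ak}\psi_k(Y_{ak})$, $T=\sum_k(\xi_{ik}-\xi_{jk})$ and $Q=\sum_k(\xi_{ik}^2+\xi_{jk}^2)$. Abstain if $|T|\le\eta\sqrt{x(Q+xb^2)}$. Otherwise choose $i$ if $T>0$ and $j$ if $T<0$.
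\end{enumerate}

To order a pair, call one of its items $i$ at random and run Test$(i,j,x)$ for $x=1,2,4,\dots\le n$. Follow the test of largest level that does not abstain, or toss a coin if all abstain.

Each $\psi_k$ is nondecreasing and bounded by $b$. The pairs that contribute to Step 3 have not been read in Steps 1 and 2, so they keep their original law given these steps.

\subsection{Proof Outline}

Fix the pair and a level $x$. Write $\Delta=\Delta_{ij}$, $D=D_{ij}$, and
\[
c_k=L\sigma'(\theta_i-\theta_k),\qquad h_k=h(\theta_i-\theta_k,\theta_j-\theta_k),\qquad I=p\sum_kc_k .
\]
Let $\tau_s(t)=\sum_{l\in W_s}\sigma(t-\theta_l)$. An item $a$ is \emph{misplaced} if $|Z_a-\tau_s(\theta_a)|>m_s/100$ in some round in which $Z_a$ is computed.

\begin{lemma}\label{lem:layers}
With probability at least $1-2e^{-x}$, at most $1/p$ items are misplaced, and every other item $k$ in a layer of round $s$ satisfies the following.
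\begin{enumerate}
\item[(a)] $\theta_k>\theta_i$ in an upper layer, $\theta_k<\theta_i$ in a lower layer, and $|\theta_k-\theta_i|\le2$ in a middle layer.
\item[(b)] At least $m_s/25$ items have log-scores within distance $4$ of the interval between $\theta_i$ and $\theta_k$.
\end{enumerate}
\end{lemma}

Call $k$ \emph{accurate} if $\TV(B_{\theta_i-\theta_k},B_{v_k})\le\gamma$. The next lemma is uniform in $L$ and in the range of the scores.

\begin{lemma}\label{lem:profile}
There is $\alpha=\alpha(\eta)>0$ with the following property. Suppose that all but $\alpha|U|$ items of $U$ have $\theta_k\ge\theta_i-2$, or that all but $\alpha|U|$ have $\theta_k\le\theta_i+2$. Then, with probability at least $1-C_\eta e^{-c_\eta p|U|}$, Profile$(i,U)$ leaves at most $\gamma|U|$ items inaccurate.
\end{lemma}

A small fraction of errors in each layer turns out to be harmless. Let $\E_\delta$ and $\Cov_\delta$ refer to $Y\sim B_{\theta_i+\delta-\theta_k}$ with $\psi_k$ held fixed, and let
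\[
\mu=\sum_k|\E_0\psi_k-\E_{\theta_j-\theta_i}\psi_k|.
\]

\begin{lemma}\label{lem:score}
With probability at least $1-C_\eta e^{-x}$ over Steps 1 and 2, there is a number $J\ge0$ such that:
\begin{enumerate}
\item[(a)] $b\le\sqrt L/\eta$ and $xb^2\le x+\eta^6pJ$;
\item[(b)] if $L\delta^2\le\eta^6$, then $\sum_k\E_\delta\psi_k^2\le(1+C\eta)J+Cm_*$ and $\sum_k\Cov_\delta(\psi_k,Y)\ge(1-C\eta)J$;
\item[(c)] $\mu\ge(1-C\eta)J\min\{\Delta,\eta^2/b\}$;
\item[(d)] $|pJ-I|\le C\eta I+CpLm_*$;
\item[(e)] $cD-Cpm_*$ is at most $p\mu+pJ/\eta$, and it is at most $pJ\Delta^2$ if $\Delta\le1$.
\end{enumerate}
\end{lemma}

In the last two lemmas we take $\theta_i>\theta_j$. The other case is identical after changing signs.

\begin{lemma}\label{lem:test}
Test$(i,j,x)$ chooses $j$ with probability at most $2e^{-\eta^2x/12}$. If $D\ge C_\eta x$, it chooses $i$ with probability at least $1-C_\eta e^{-x}$.
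\end{lemma}

Let $X_{ak}=Y_{ak}-L\sigma(\theta_a-\theta_k)$ and $N_a=\sum_{k\ne a}A_{ak}X_{ak}$. The variable $N_a$ does not depend on the pair being tested.

\begin{lemma}\label{lem:linear}
Suppose $L\Delta^2\le c_\eta$. Outside an event of probability $C_\eta e^{-3D}$, either the pair is ordered correctly or $N_j-N_i\ge(1-C\sqrt\eta)\Delta I$.
\end{lemma}

\noindent{\bf Proof of \eqref{eq:up1} and \eqref{eq:up2}:} We may assume that $D$ exceeds a large constant depending on $\eta$. Let $x$ be the largest power of two with $D\ge C_\eta x$. An error requires that level $x$ does not choose $i$, or that a larger level chooses $j$. Summing the bounds of Lemma~\ref{lem:test} gives \eqref{eq:up1}.

Now let $L\Delta^2\le c_\eta$. By (A2),
\begin{equation}\label{eq:DI}
D=(1+O(\eta))\Delta^2I/4.
\end{equation}
In particular $pL\le\eta I$. Thus $N_j-N_i$ is a sum over independent pairs with total variance at most $(2+C\eta)I$. By (A5) with $\psi=0$, we have $\log\E e^{\Delta(N_j-N_i)/2}\le(1+C\eta)\Delta^2I/4$. By Markov's inequality, the second alternative in Lemma~\ref{lem:linear} has probability at most $e^{-(1-C\sqrt\eta)D}$. Choosing $\eta$ small gives \eqref{eq:up2}. \qed

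\subsection{Proof of Lemma~\ref{lem:layers}}

Condition on the earlier rounds and on $a\notin R_s$. Then $Z_a$ is a sum of independent terms in $[0,1/(f_sp)]$, with mean within $1/2$ of $\tau_s(\theta_a)$. By Bernstein's inequality, $a$ is misplaced in round $s$ with probability at most
\[
2e^{-cf_spm_s}=2\exp\big(-c\eta\sqrt{C_*x\cdot pm_s}\big).
\]
The numbers $pm_s$ exceed $C_*x$ and shrink by a factor of at least $4/3$ per round. For large $C_*$, the displayed probabilities therefore sum to at most $e^{-x}$, even after multiplication by $pm_s$. By Markov's inequality, with probability at least $1-2e^{-x}$, item $i$ is not misplaced and at most $1/p$ other items are.

If $k$ is in an upper layer and is not misplaced, then $\tau_s(\theta_k)-\tau_s(\theta_i)\ge0.08m_s$. Hence $\theta_k>\theta_i$, and at least $0.04m_s$ items $l$ have $\sigma(\theta_k-\theta_l)-\sigma(\theta_i-\theta_l)\ge0.04$. Each of these has $\theta_l\in[\theta_i-4,\theta_k+4]$. Lower layers are symmetric.

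For a middle layer, let $[t,t']$ be the smallest interval containing $\theta_i$ and the log-scores of its items that are not misplaced. Then $\tau_s(t')-\tau_s(t)\le0.24m_s$. There are at least $0.74m_s$ such items. Each contributes at least $\sigma(t'-t)-1/2$ to this difference, because $\sigma-1/2$ is subadditive on $[0,\infty)$. So $\sigma(t'-t)\le0.83$ and $t'-t\le2$, which gives both claims. \qed

\subsection{Proof of Lemma~\ref{lem:profile}}

Let $m=|U|$, and choose $\alpha\le1/100$ with $43\sqrt\alpha\le\gamma^2$. We may assume that $pm$ is large. By symmetry we treat the first hypothesis.

\emph{Step 1: most pairs are fitted well.} For a pair $e=\{k,l\}\subset U$ let $h_e(z)=h(\theta_k-\theta_l,z_k-z_l)$. We claim that, with probability at least $1-2e^{-c_\eta pm^2}$, the fitted vector satisfies
\begin{equation}\label{eq:fit}
\sum_eh_e(z)\le\alpha^3m^2.
\end{equation}
Let $\ell_e(z)=\log\big(B_{\theta_k-\theta_l}(Y_{kl})/B_{z_k-z_l}(Y_{kl})\big)$. Let $\bar\ell_e$ be $\ell_e$ clipped to $[-\Lambda,\Lambda]$, where $e^{-\Lambda/2}=\alpha^3/16$.

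The variable $S_e=-\inf_z\ell_e(z)$ satisfies $\PP\{S_e>t\}\le2e^{-t}$, by the Chernoff bound for the binomial law. Hence $\E\exp\big(\frac12\sum_eA_e(S_e-\Lambda)_+\big)\le\exp(pm^2e^{-\Lambda})$. The fitted vector has $\sum_eA_e\ell_e(z)\le1$. So, with probability at least $1-e^{-c_\eta pm^2}$,
\begin{equation}\label{eq:emp}
\sum_eA_e\bar\ell_e(z)\le1+\sum_eA_e(S_e-\Lambda)_+\le1+\alpha^3pm^2/4.
\end{equation}
For fixed $z$, the inequalities $t\ge2(1-e^{-t/2})$ and $e^{-\bar\ell_e/2}\le e^{-\ell_e/2}+e^{-\Lambda/2}$ give
\begin{equation}\label{eq:pop}
\E\bar\ell_e(z)\ge2h_e(z)-2e^{-\Lambda/2}.
\end{equation}

It remains to bound $\Gamma=\sup_z\sum_e\big(\E[A_e\bar\ell_e(z)]-A_e\bar\ell_e(z)\big)$. Write $A_e\bar\ell_e=\int_0^\Lambda F_{e,t}\,dt$, where $F_{e,t}=A_e(\I[\ell_e>t]-\I[\ell_e<-t])$. Fix $t$ and the data, and let $M=\sum_eA_e$. Since $\ell_e$ is a convex function of $z_k-z_l$, the vector $(F_{e,t}(z))_e$ is determined by the position of $z$ relative to at most $4M$ hyperplanes in $\mathbb R^m$. For any $0<\nu\le1/4$, the number of its values is therefore at most
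\[
\sum_{r\le m}2^r\binom{4M}r\le\nu^{-2m}(1+2\nu^2)^{4M}.
\]
Apply Jensen's inequality in $t$, then symmetrization, then Hoeffding's lemma for the random signs. This gives
\[
\E e^{\nu\Gamma/\Lambda}\le\nu^{-2m}\,\E e^{8\nu^2M+2\nu^2M}\le\nu^{-2m}e^{10\nu^2pm^2}.
\]
Take $\nu=\alpha^3/(80\Lambda)$. As $pm$ is large, $\Gamma\le\alpha^3pm^2/4$ with probability at least $1-e^{-c_\eta pm^2}$. Together with \eqref{eq:emp} and \eqref{eq:pop}, this proves \eqref{eq:fit}.

\emph{Step 2: the fit extends to item $i$.} Call $l\in U$ typical if $h_{\{k,l\}}(z)\le\alpha$ for all but $\alpha m$ items $k$. By \eqref{eq:fit}, at most $2\alpha m$ items are not typical. Let $l$ have the smallest score among the typical items with $\theta_l\ge\theta_i-2$. Then all but $4\alpha m$ items $k$ have $\theta_k\ge\theta_l$ and $h_{\{k,l\}}(z)\le\alpha$.

Fix such a $k$, and use the function $\beta$ of (A2). We have $\beta(\theta_k-\theta_l,z_k-z_l)\le2\alpha<\beta(-1,0)$. So the interval between $\theta_k-\theta_l$ and $z_k-z_l$ lies in $[-1,\infty)$. By (A1), translating it by $\theta_l-\theta_i\ge-2$ increases $\sigma'$ at each point, and hence $\beta$, by a factor of at most $e^3$. With $u^*=z_l+\theta_i-\theta_l$, this says $\beta(\theta_i-\theta_k,u^*-z_k)\le2e^3\alpha$. Therefore
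\begin{equation}\label{eq:ustar}
\frac1m\sum_{k\in U}\TV(B_{\theta_i-\theta_k},B_{u^*-z_k})\le4\alpha+\sqrt{4e^3\alpha}\le13\sqrt\alpha .
\end{equation}

\emph{Step 3: $\hat u$ is close to $u^*$.} Let $\Theta(u)=\frac1m\sum_k\TV(B_{u-z_k},B_{u^*-z_k})$. This function is continuous and increases as $u$ moves away from $u^*$. Suppose $\Theta(u_+)=30\sqrt\alpha$ for some finite $u_+>u^*$. By (A3) and \eqref{eq:ustar}, the sum defining $\hat u$ has mean at most $-(30-26)\sqrt\alpha\,\eta pm$ at $u_+$. Given $z$, its terms are independent and bounded by one, with total variance at most $\eta pm$. So it is negative with probability at least $1-e^{-c_\eta pm}$, and then $\hat u\le u_+$. If there is no such $u_+$, then $\Theta\le30\sqrt\alpha$ on all of $[u^*,\infty]$.

The same argument applies to the left of $u^*$. Hence $\Theta(\hat u)\le30\sqrt\alpha$, and the average of $\TV(B_{\theta_i-\theta_k},B_{v_k})$ is at most $43\sqrt\alpha\le\gamma^2$. Markov's inequality completes the proof. \qed

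\subsection{Proof of Lemma~\ref{lem:score}}

We work on the event of Lemma~\ref{lem:layers}. Since $1/p\le m_s/C_*$, Lemma~\ref{lem:profile} applies to every layer on which Profile is run. Its failure probabilities sum to at most $C_\eta e^{-x}$, and we assume that none of these failures occurs.

Call a near or far item \emph{good} if it is accurate and not misplaced. Put $J_k=\omega_k^2$ for a good near item and $J_k=c_k$ for a good far item, and let $J$ be the sum of these numbers. Let $\K$ consist of the good items that are far or have $\omega_k^2=\hat c_k$.

For an accurate item, (A2) gives $\max\{c_k,\hat c_k\}\min\{1,(\theta_i-\theta_k-v_k)^2\}\le44\gamma$. So $|\theta_i-\theta_k-v_k|\le\eta$ whenever $\max\{c_k,\hat c_k\}\ge\eta$. By (A1),
\begin{equation}\label{eq:cc}
e^{-\eta}\le c_k/\hat c_k\le e^\eta\ \text{ for good near items},\qquad c_k\le2\eta\ \text{ for good far items}.
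\end{equation}

\emph{Step 1: little information lies outside $\K$.} Consider the three functions
\[
\varphi_1(t)=\min\{1,L\sigma'(\theta_i-t)\},\quad\varphi_2(t)=4\sigma'(\theta_i-t),\quad
\varphi_3(t)=\min\big\{1,L\min\{1,\Delta^2\}e^{-d(t)}\big\},
\]
where $d(t)$ is the distance from $t$ to the interval between $\theta_i$ and $\theta_j$. Each takes values in $(0,1]$, does not increase as $t$ moves away from $\theta_i$, and has a $1$-Lipschitz logarithm. We claim that, with probability at least $1-3e^{-x}$, each of them satisfies
\begin{equation}\label{eq:lost}
\sum_{k\notin\K}\varphi(\theta_k)\le C\eta\sum_k\varphi(\theta_k)+Cm_* .
\end{equation}

The items $i,j$, the misplaced items, and a final set $W_s$ of size at most $m_*$ together contribute $O(m_*)$. For any item, the conditional probabilities of becoming a referee sum to at most $\eta+\sum_sf_s\le9\eta$. By the martingale form of the Chernoff bound, the referees contribute at most $16\eta\sum_k\varphi(\theta_k)+x$, with probability at least $1-e^{-x}$.

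Apart from these, the layers of round $s$ contain at most $6\eta m_s$ items outside $\K$. Indeed, each of its at most three layers either has fewer than $\eta m_s$ items, or has at most $\gamma m_s$ inaccurate items and at most $\eta m_s$ near items with $\omega_k^2<\hat c_k$. Let $n(y)=|\{l:\varphi(\theta_l)>y\}|$. If one of these items has $\varphi(\theta_k)>y$, then $m_s\le25\,n(e^{-4}y)$ by Lemma~\ref{lem:layers}(b). The sizes $m_s$ decrease geometrically, so over all rounds at most $C\eta\,n(e^{-4}y)$ of these items have $\varphi(\theta_k)>y$. Integrating over $y>0$ proves \eqref{eq:lost}.

\emph{Step 2: good items.} Let $k$ be good and near. Under $B_{v_k}$, the unclipped version of $g_k$ has mean zero, variance one, and fourth moment at most $3+1/\hat c_k\le4/\eta$. Under this law, therefore, $\E g_k^2\le1$ and $\Var\,g_k\ge1-8\eta$.

If $|\delta|\sqrt{\hat c_k}\le\eta^3$, then $\TV(B_{\theta_i+\delta-\theta_k},B_{v_k})\le2\eta^3$ by (A2). Since $|g_k|\le1/\eta$, both moment bounds persist under $\E_\delta$ up to an error $C\eta$. The functions $g_k(y)$ and $y-\sqrt{\hat c_k}\,g_k(y)$ are both nondecreasing, so $\Cov_\delta(g_k,Y)\ge\sqrt{\hat c_k}\,\Var_\delta\,g_k$. Thus
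\begin{equation}\label{eq:near}
\E_\delta\psi_k^2\le(1+C\eta)\omega_k^2,\qquad\Cov_\delta(\psi_k,Y)\ge(1-C\eta)\omega_k\sqrt{\hat c_k}\qquad\text{if }|\delta|\sqrt{\hat c_k}\le\eta^3.
\end{equation}

Let $k$ be good and far. By \eqref{eq:cc} and Lemma~\ref{lem:layers}(a), it is not in a middle layer. Suppose that it is in an upper layer; the other case is symmetric. For $|\delta|\le\eta$, the number $q=\sigma(\theta_i+\delta-\theta_k)$ satisfies $Lq=(1+O(\eta))c_k=O(\eta)$. We have $\E_\delta\psi_k^2=1-(1-q)^L$ and $\Cov_\delta(\psi_k,Y)=Lq(1-q)^L$. Thus
\begin{equation}\label{eq:far}
\E_\delta\psi_k^2\le(1+C\eta)c_k,\qquad\Cov_\delta(\psi_k,Y)\ge(1-C\eta)c_k\qquad\text{if }|\delta|\le\eta.
\end{equation}

\emph{Step 3: the five claims.} A fitted layer $U$ of round $s$ has at most $2\gamma m_s$ near items that are not good. By the definition of $b_U$,
\begin{equation}\label{eq:cap}
\sum_{\text{good }k\in U}J_k\ge\tfrac12\eta m_sb_U^2 .
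\end{equation}
Hence $b^2\le1+2J/(\eta^3m_*)$. Also $b_U\le\sqrt L$. This gives (a) for $C_*\ge2\eta^{-9}$.

For (b), all covariances are nonnegative, and \eqref{eq:near} and \eqref{eq:far} handle the good items. The other near items of $U$ add at most $2\gamma m_sb_U^2/\eta^2$ to the second moment. By \eqref{eq:cap}, these terms total at most $4\eta J$. Misplaced far items add at most $1/p$. Each remaining far item adds at most $\min\{1,3c_k\}$, by Lemma~\ref{lem:layers}(a). Rearranging \eqref{eq:lost} for $\varphi_1$ bounds their total by $C\eta\sum_{k\in\K}c_k+Cm_*\le C\eta J+Cm_*$.

For (c), let $\delta_0=\min\{\Delta,\eta^2/b\}$. By (A3), $\Cov_\delta(\psi_k,Y)$ is the derivative of $\E_\delta\psi_k$. Starting from zero, integrate \eqref{eq:far} over a length $\delta_0$, and \eqref{eq:near} over a length $\delta_0\omega_k/\sqrt{\hat c_k}\le\delta_0$. The latter is allowed because $\delta_0\omega_k\le\eta^3$. Each good item then contributes at least $(1-C\eta)\delta_0J_k$ to $\mu$.

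Claim (d) follows from \eqref{eq:cc} and from \eqref{eq:lost} for $\varphi_2$.

For (e), we have $h_k\asymp\varphi_3(\theta_k)$ by (A4). So \eqref{eq:lost} gives $p\sum_{k\in\K}h_k\ge cD-Cpm_*$. If $\Delta\le1$, then $h_k\le\Delta^2J_k$ on $\K$, by (A2). For any $\Delta$, a near item of $\K$ has $h_k\le1\le J_k/\eta$. For a far item of $\K$, let $q$ and $q'$ be the probabilities that $\psi_k\ne0$ for items $i$ and $j$. Since $\psi_k$ vanishes at exactly one point,
\[
h_k\le q+q'\le|q-q'|+2q\le|q-q'|+4J_k.
\]
Here $|q-q'|$ is the contribution of $k$ to $\mu$. Summing over $\K$ proves (e). \qed

\subsection{Proof of Lemma~\ref{lem:test}}

Condition on Steps 1 and 2. By monotonicity, $\E T=p\mu\ge0$. Put $v=\E Q$ and $\Sigma=\sqrt{x(v+xb^2)}$. The terms of $Q$ are independent and lie in $[0,b^2]$. So each of the bounds $Q\ge v/2-xb^2$ and $Q\le2v+2xb^2$ fails with probability at most $e^{-x}$. The first bound makes the threshold of the test at least $\eta\Sigma/2$, and the second makes it at most $2\eta\Sigma$. Bernstein's inequality gives
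\begin{equation}\label{eq:bern}
\PP\{T\le p\mu-y\Sigma\}\le\exp\Big(-\frac{y^2x}{2+4y/3}\Big).
\end{equation}
Taking $y=\eta/2$ proves the first claim.

Now assume the event of Lemma~\ref{lem:score}. Couple $Y_{ik}\ge Y_{jk}$. Then $\psi_k(Y_{ik})-\psi_k(Y_{jk})\in[0,2b]$, which gives $v\le3p\sum_k\E_0\psi_k^2+4bp\mu$. With parts (a) and (b), this yields
\begin{equation}\label{eq:Sigma}
\Sigma\le C\big(\sqrt{xpJ}+C_*x\big)+p\mu/8.
\end{equation}
By \eqref{eq:bern} with $y=3$, it is enough to show $p\mu\ge4\Sigma$. This follows from
\begin{equation}\label{eq:goal}
p\mu\ge C_0\big(\sqrt{xpJ}+C_*x\big)
\end{equation}
for an absolute constant $C_0$.

Suppose first that $pJ\min\{1,\Delta^2\}\ge C_*^2x$. Part (a) gives $b^2\le2\eta^6pJ/x$. Then part (c) gives
\[
p\mu\ge\tfrac12\sqrt{xpJ}\,\min\{C_*,1/(2\eta)\}.
\]
Since $\sqrt{xpJ}\ge C_*x$ and $\eta$ is small, \eqref{eq:goal} holds.

Otherwise, part (e) and $D\ge C_\eta x$ force $\Delta>1$. Then $pJ<C_*^2x$, and part (e) gives $p\mu\ge cD-CC_*x-C_*^2x/\eta$. Again \eqref{eq:goal} holds if $C_\eta$ is large. \qed

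\subsection{Proof of Lemma~\ref{lem:linear}}

We may assume $D\ge1$. By Lemma~\ref{lem:test}, the probability that some level above $36D/\eta^2$ chooses $j$ is at most $Ce^{-3D}$.

Consider one of the $O(\log(1/\eta))$ levels $x\in[3D,36D/\eta^2]$, and assume the event of Lemma~\ref{lem:score}. By \eqref{eq:DI}, $pLm_*=C_*Lx\le\eta I$ when $c_\eta$ is small. So $pJ=(1+O(\eta))I$ by part (d), and $p\mu\ge(1-C\eta)\Delta I$ by parts (a) and (c).

For $a\in\{i,j\}$, let $\E_a$ denote expectation over $Y_{ak}$ with $\psi_k$ fixed, and put
\[
\rho_a=\sum_{k\ne a}\Big(A_{ak}\big(\psi_k(Y_{ak})-X_{ak}\big)-p\,\E_a\psi_k\Big).
\]
Then $T=p\mu+N_i-N_j+\rho_i-\rho_j$. Expanding the square and using part (b) gives
\begin{equation}\label{eq:rem}
p\sum_{k\ne a}\E_a(\psi_k-X_{ak})^2\le(1+C\eta)I-2(1-C\eta)I+e^\Delta I\le C\eta I.
\end{equation}

Reveal the terms of $\rho_a$ in the order in which the test reads the corresponding pairs, with unread pairs last. Each $\psi_k$ is determined before its pair is revealed; for a referee it is already known to be zero. So $\rho_a$ is the final value of a martingale. Apply (A5) to each increment, with $b'=\sqrt L/\eta$ and $t=\pm\Delta/\sqrt\eta$. For small $c_\eta$ we have $|t|b'\le\eta$. By \eqref{eq:rem}, on the event of Lemma~\ref{lem:score} the conditional logarithmic moment generating functions sum to at most $C\Delta^2I$. Markov's inequality for the exponential supermartingale shows that, outside an event of probability $C_\eta e^{-3D}$, both $|\rho_i|$ and $|\rho_j|$ are at most $C\sqrt\eta\,\Delta I$. Thus
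\[
T\ge p\mu+N_i-N_j-C\sqrt\eta\,\Delta I .
\]

At the smallest of these levels we have $x<6D$. By \eqref{eq:Sigma}, its threshold is at most $C\eta\Delta I+\eta p\mu$, outside an event of probability $e^{-3D}$. Suppose $N_j-N_i<(1-C'\sqrt\eta)\Delta I$ for a large absolute constant $C'$. Then $T>0$ at all the levels considered, and $T$ exceeds the threshold at the smallest one. So the pair is ordered correctly. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}

Let $P$ be the law of the data, and let $P'$ be its law after exchanging $w_i$ and $w_j$. An invariant scheme has the same error probability under both laws, and the correct answers differ. This probability is therefore at least $\frac12\sum\min\{P,P'\}$. The same applies to top-$K$ ranking with $(i,j)=(K,K+1)$.

Let $\rho=\sum\sqrt{PP'}$, $R=\sqrt{PP'}/\rho$ and $\ell=\log(P/P')$. By Jensen's inequality,
\[
\sum\min\{P,P'\}=\rho\,\E_Re^{-|\ell|/2}\ge\rho\exp\Big(-\tfrac12\sqrt{\E_R\ell^2}\Big).
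\]
All three laws are products over pairs. For $k\notin\{i,j\}$, each of $\{i,k\}$ and $\{j,k\}$ contributes a factor $\rho_e=1-ph_k$ to $\rho$, where $h_k\le\min\{1,L\Delta_{ij}^2/32\}$ by (A2). The pair $\{i,j\}$ contributes one more factor. Under our hypothesis every factor is at least $1/2$. Since $-\log(1-y)\le y+y^2$ on $[0,1/2]$,
\[
\rho\ge\tfrac12\exp\big(-(1+p\min\{1,L\Delta_{ij}^2\})D_{ij}\big).
\]

Exchanging the labels $i$ and $j$ preserves $R$ and changes the sign of $\ell$, so $\E_R\ell=0$. The inequality $\sqrt{yy'}\log^2(y/y')\le4(\sqrt y-\sqrt{y'})^2$ shows that a pair $e$ contributes at most $8(1-\rho_e)/\rho_e$ to the variance of $\ell$. Hence $\E_R\ell^2\le16(D_{ij}+1/2)$. The theorem follows because $e^{-\sqrt2}/4>1/20$. \qed

\section{Proof of Theorem~\ref{thm:topk}}\label{sec:topk}

Our ranking puts $[K]$ on top whenever all pairs $i\le K<j$ are ordered correctly.

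\subsection{Part (a)}

By (A4), $D_{K,K+1}\asymp pH_K$. By (A2), $D_{ij}\ge D_{K,K+1}$ for $i\le K<j$. So \eqref{eq:up1} gives $P_e\le Cn^2e^{-cpH_K}$, which proves sufficiency because $\delta\le1/n$. Theorem~\ref{thm:lower} gives $P_e\ge e^{-3D_{K,K+1}-4}$. Since $\delta\le10^{-3}$, the bound $P_e\le\delta$ forces $D_{K,K+1}\ge\frac18\log(1/\delta)$.

\subsection{Part (b): Achievability}

Choose $\alpha_n\to0$ with $\alpha_n^2pV(\theta_K)/\log n\to\infty$. Call a pair $i\le K<j$ \emph{close} if $\sqrt L\Delta_{ij}\le\alpha_n$. For the other such pairs, (A2) gives $D_{ij}\ge c\alpha_n^2pV(\theta_K)$. By \eqref{eq:up1}, they are all ordered correctly with probability tending to one.

Let $t$ attain the minimum in $\Phi((1-\zeta)\lambda)$. Every item $a$ in a close pair has $pLV(\theta_a)=(2+o(1))\lambda$. So a close pair satisfies
\[
3D_{ij}\ge\lambda\Delta_{ij}^2\ge\lambda(\theta_i-t)^2+\lambda(\theta_j-t)^2.
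\]
The exceptional events of Lemma~\ref{lem:linear} thus have total probability at most $C_\eta\Phi((1-\zeta)\lambda)^2\to0$.

For an item $a$ in a close pair and either sign, (A5) with parameter $|\theta_a-t|$ gives, for large $n$,
\[
\PP\big\{\pm N_a\ge(1-\zeta/4)\,2\lambda|\theta_a-t|\big\}\le e^{-(1-\zeta)\lambda(\theta_a-t)^2}.
\]
These probabilities sum to $o(1)$. Outside the corresponding events, every close pair has $N_j-N_i<(1-\zeta/4)2\lambda\Delta_{ij}$. If $C\sqrt\eta\le\zeta/8$, Lemma~\ref{lem:linear} shows that every close pair is ordered correctly.

\subsection{Part (b): Converse}

Suppose that an invariant scheme has $P_e\to0$, but that $\Phi((1+\zeta)\lambda)\ge2y$ along a subsequence, for some $y\in(0,1)$. We will move one item from each side of the boundary to a common score without making failure likely.

Let $t$ be the smallest point of $[\theta_{K+1},\theta_K]$ with $\sum_{a\le K}e^{-(1+\zeta)\lambda(\theta_a-t)^2}\ge y$. The corresponding sum over $a>K$ is then also at least $y$. Fix $\zeta'>0$ with $(1+\zeta)(1-\zeta')>1$. Since $\sum_rr^{-(1+\zeta)(1-\zeta')}$ converges, there is $r\ge1$ such that the set $S=\{K-r+1,\dots,K\}$ satisfies
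\begin{equation}\label{eq:plant}
\lambda(\theta_a-t)^2\le(1-\zeta')\log r+O(1)\qquad\text{for all }a\in S.
\end{equation}
In particular, $L(\theta_a-t)^2\to0$ uniformly on $S$, and $V(t)=(1+o(1))V(\theta_K)$.

Let $P$ be the law of the data, let $P_a$ be its law after replacing $\theta_a$ by $t$, and let $\Lambda_a=P_a/P$. Under $P_a$, the variable $\log\Lambda_a$ has mean at most $(1+o(1))\lambda(\theta_a-t)^2$ and variance $O(\lambda(\theta_a-t)^2)$. By \eqref{eq:plant} and Chebyshev's inequality, $P_a\{\Lambda_a>Mr\}\le\chi(M)$ for all large $n$, where $\chi(M)\to0$ as $M\to\infty$.

For $a\ne a'$, the ratios $\Lambda_a$ and $\Lambda_{a'}$ share only the pair $\{a,a'\}$. Applying Cauchy-Schwarz to this pair gives $\E_P\Lambda_a\Lambda_{a'}\le1+o(1)$. So $r^{-1}\sum_{a\in S}\Lambda_a\I[\Lambda_a\le Mr]$ has second moment at most $M+2$ under $P$. Let $F$ be the event that the output is not $[K]$. Then
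\[
\frac1r\sum_{a\in S}P_a(F)\le\chi(M)+\sqrt{(M+2)P(F)}.
\]
Letting $M\to\infty$ slowly, we find items $a\le K$ with $P_a(F)\to0$.

Repeat the argument on the other side, starting from $P_a$. Moving $a$ changes $V(t)$ by at most $1/4$, which is negligible. We obtain an item $a'>K$ such that $F$ still has vanishing probability when both $\theta_a$ and $\theta_{a'}$ equal $t$. Under that law $a$ and $a'$ are exchangeable, so an invariant scheme outputs $[K]$ with probability at most $1/2$. This is a contradiction. \qed

\section*{Appendix A. Facts about the Binomial Family}

\noindent{\bf (A1)} The function $\sigma'$ is even and decreases on $[0,\infty)$. Its logarithm is $1$-Lipschitz, and $e^{-|u|}/4\le\sigma'(u)\le e^{-|u|}$.

\medskip\noindent{\bf (A2)} Let $\beta=-\log(1-h)$. The family $B_u$ is exponential with log-partition function $L\log(1+e^u)$. So, for $u\le v$,
\[
\beta(u,v)=\frac L2\int_u^v\min\{s-u,v-s\}\,\sigma'(s)\,ds.
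\]
Thus $\beta$ increases with the interval $[u,v]$. For $s\in[u,v]$ and $\Delta=v-u$, (A1) gives
\[
e^{-\Delta}\le\frac{8\beta(u,v)}{L\Delta^2\sigma'(s)}\le e^{\Delta},\qquad
\beta(u,v)\ge\frac1{22}L\sigma'(s)\min\{1,\Delta^2\}.
\]
We also use the standard inequalities $h\le\TV(B_u,B_v)\le\sqrt{2h}$.

\medskip\noindent{\bf (A3)} For $Y\sim B_u$ we have $\frac d{du}\E\psi(Y)=\Cov(\psi(Y),Y)$. If $Y'\sim B_v$ is independent of $Y$ and $u\ge v$, then
\[
\E G(v,Y)=\PP\{Y>Y'\}-\PP\{Y<Y'\}\ge\TV(B_u,B_v).
\]
Indeed, the middle expression equals $\sum_{y>y'}\big(B_u(y)B_v(y')-B_u(y')B_v(y)\big)$. Each term is nonnegative because the likelihood ratio is monotone. The terms with $y>y_0\ge y'$ sum to $\PP\{Y>y_0\}-\PP\{Y'>y_0\}$, which equals $\TV(B_u,B_v)$ for a suitable $y_0$. Symmetrically, $\E G(v,Y)\le-\TV(B_u,B_v)$ if $u\le v$.

\medskip\noindent{\bf (A4)} If $d$ is the distance from zero to $[u,v]$ and $\Delta=v-u$, then
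\[
h(u,v)\asymp\min\big\{1,L\min\{1,\Delta^2\}e^{-d}\big\}.
\]
The lower bound, and the upper bound for $\Delta\le1$, follow from (A1) and (A2). Let $\Delta>1$. If $d=0$, the right side equals one. If $d>0$, then $\beta\le\frac L2\int_0^\infty se^{-d-s}\,ds=Le^{-d}/2$.

\medskip\noindent{\bf (A5)} Let $Y\sim B_u$ and $X=Y-\E Y$, and let $A$ be an independent Bernoulli$(p)$ variable. Let $|\psi|\le b'$ with $b'\ge\sqrt L$, and put $R=\psi(Y)-X$. For $|t|\le1/(2b')$,
\[
\log\E e^{t(AR-\E AR)}\le\frac{pt^2}2\Big(\E R^2+C|t|b'\big(\E\psi^2+\E X^2\big)\Big).
\]
To see this, use $\log(1+y)\le y$ and $e^y\le1+y+y^2/2+|y|^3e^{|y|}$, together with
\[
|R|^3e^{|tR|}\le Cb'\psi^2+CL^{3/2}\big(\cosh(2X/\sqrt L)-1\big).
\]
Finally, $\E e^{yX}\le e^{Cy^2\E X^2}$ for $|y|\le2$, and $\E X^2\le L/4$. Hence $\E\cosh(2X/\sqrt L)-1\le C\,\E X^2/L$.

\end{document}
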